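# Rounding of Cycle Inequalities in Periodic Timetabling and the Lattice Barrier at $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle inequalities are the main cutting planes for periodic timetabling. We determine what they guarantee on arbitrary networks if every time window may be widened, on both sides, by $K$ times its length. For $n$ events and $K=15\lceil\sqrt n\,\rceil$, every point that satisfies the cycle inequalities is a convex combination of solutions of the widened instance, and it can be rounded in polynomial time at no additional cost. The order $\sqrt n$ is tight, even for the split closure. Moreover, we prove that some factor $K=O(n^{1/2-\varepsilon})$ is attainable in polynomial time for all feasible instances if and only if the closest vector problem has a polynomial-time approximation within a polynomial factor. Under the standard conjecture that it has none, no polynomial-time algorithm achieves a better exponent than the cycle inequalities. If a second round of cuts does not prove infeasibility, then a solution with $K=O(n^{1/3}\log n)$ exists.

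## 1 Introduction

Periodic timetabling has a compact mathematical description, but it resists exact solution. The difficulty is commonly attributed to its modulo constraints and to the general integer variables that model them. We make this explanation precise: beyond the reach of the standard cutting planes, approximate timetabling is equivalent to approximating the closest vector in a lattice.

The standard model is the periodic event scheduling problem (PESP) of Serafini and Ukovich [20]. Its best known valid inequalities are the cycle inequalities of Odijk [17] and the change-cycle inequalities of Nachtigall [16]. Borndörfer, Hoppmann, Karbstein, and Lindner [4] showed that both classes can be separated in pseudo-polynomial time, and that cycles with few activities already improve the dual bounds considerably. Lindner and Liebchen [13] generalized both classes to flip inequalities. Lindner and Masing [14] proved that the cycle inequalities describe the Chvátal closure and the flip inequalities the split closure, which is exact on cactus graphs. Liebchen and Swarat [12] studied a second round of cuts for a pure integer formulation.

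These results leave two questions open. What do the cycle inequalities guarantee on a general network? And can another tractable method guarantee more? Since feasibility is NP-complete, such a guarantee has to relax the constraints. We allow each activity to leave its time window by $K$ times the length of the window. Fixing the activities of a spanning tree with shortest windows gives $K<n$ for $n$ events, and we are not aware of a published sublinear bound. A theorem of Krokhin, Opršal, Wrochna, and Živný [10] on 3-colouring graphs that map to odd cycles implies that every constant $K$ is NP-hard to attain.

We answer both questions. The cycle inequalities guarantee $K=15\lceil\sqrt n\,\rceil$ together with an objective value of at most the LP bound, and polynomially many of them suffice (Theorem 8). The order $\sqrt n$ cannot be improved by adding all flip inequalities (Theorem 10). Our main result is that the exponent $1/2$ can be improved by *any* polynomial-time algorithm for feasible instances if and only if the closest vector problem can be approximated within a polynomial factor (Theorem 15). The hardness of polynomial-factor lattice approximation is the basic conjecture of lattice-based cryptography [15]. Finally, a second round of cuts decides feasibility up to $K=O(n^{1/3}\log n)$ (Theorem 16). Consequently, the pseudo-polynomial tractability established in [4] does not extend to the second round, unless lattice distances can be approximated within a polynomial factor (Corollary 17).

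These are worst-case results about windows that are short compared to the period time $T$. Widening removes every constraint whose window has length at least $T/K$. In particular, we make no claim about instances with only free and fixed activities.

Several ideas come from other areas. The decomposition in Section 4.1 is a discrete version of Papasoglu's proof [18] of Guth's width theorem [7]. A square-root threshold of the same kind appears in the colouring theorem of Kierstead, Szemerédi, and Trotter [9]. Winding numbers on products of cycles are used in [10], and the example in Section 5.2 is inspired by Youngs' projective quadrangulations [21]. Guth [6] used lattices to obstruct Lipschitz maps to a circle. Del Pia [5] recently based the hardness of integer programming over polytopes of Chvátal rank one on lattice problems.

The paper is organized as follows. Section 2 states the problem, and Section 3 introduces the relaxations. Section 4 contains the rounding algorithm. Section 5 proves that its guarantee is tight and reduces the closest vector problem to timetabling. Section 6 gives the converse reduction and treats the second closure.

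## 2 Periodic Timetabling with Widened Windows

An instance consists of a directed graph $\mathcal N=(V,A)$ with $n\ge2$ *events* and $m$ *activities*, a *period time* $T\in\mathbb N$, bounds $\ell\le u$ in $\mathbb Q^A$, and weights $w\in\mathbb Q^A$. Parallel activities and negative bounds are allowed. The *span* of activity $a$ is $s_a:=u_a-\ell_a$. We write $[\alpha]_T\in[0,T)$ for the remainder of $\alpha$ modulo $T$, and $\equiv$ for congruence modulo $T$.

A walk may use activities in both directions. Its *length* is the sum of their spans. For $x\in\mathbb R^A$, its *$x$-sum* adds the values of the forward activities and subtracts those of the backward activities. A closed walk defines an element $\gamma$ of the group $\mathcal C\subseteq\mathbb Z^A$ of integer circulations, and its $x$-sum is $\gamma^tx$. We write $\gamma=\gamma_+-\gamma_-$ for the positive and negative parts.

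A vector $x\in\mathbb R^A$ is a *periodic tension* if there is a *timetable* $\pi:V\to\mathbb R$ with $x_a\equiv\pi_{v'}-\pi_v$ for all $a=(v,v')\in A$. Equivalently, $\gamma^tx\in T\mathbb Z$ for all $\gamma\in\mathcal C$. The task is to minimize $w^tx$ over the periodic tensions with $\ell\le x\le u$. The periodic slack used in [4] is $x-\ell$.

**Definition 1.** For $K\ge0$, a periodic tension $x$ is *$K$-feasible* if
$$\ell-Ks\le x\le u+Ks .$$
The convex hull of the $K$-feasible tensions is denoted by $P_I(K)$. The instance is *feasible* if $P_I(0)\ne\emptyset$.

*Remark 2.* It is necessary to widen both bounds. Subdivide each activity of an instance with spans below $T$ into $\Lambda$ activities with bounds $\ell_a/\Lambda$ and $u_a/\Lambda$. Give each of them a reversed copy with bounds $-u_a/\Lambda$ and $-\ell_a/\Lambda$. If only the upper bounds are raised, and $2(K+1)\le\Lambda$, then the slacks of an activity and its copy still add up to exactly $s_a/\Lambda$. Hence the original bounds remain in force. For polynomially large $\Lambda$, this shows that one-sided widening by $K=n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.

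## 3 Cycle Closure and Short Cycles

The LP relaxation is the box $P_{LP}:=\{x\mid\ell\le x\le u\}$. The *Chvátal closure* of a polytope $Q\subseteq P_{LP}$ is
$$Q':=\Big\{x\in Q\ \Big|\ \gamma^tx\ge T\Big\lceil\min_{y\in Q}\gamma^ty/T\Big\rceil\text{ for all }\gamma\in\mathcal C\Big\}.$$
For $Q=P_{LP}$, these are the *cycle inequalities*
$$\gamma^tx\ge T\left\lceil(\gamma_+^t\ell-\gamma_-^tu)/T\right\rceil. \tag{1}$$
We call $P_C:=P_{LP}'$ the *cycle closure* and $P_C'$ the *second closure*. Both contain $P_I(0)$.

The *split closure* consists of the points that lie, for all $\gamma\in\mathcal C$ and $j\in\mathbb Z$, in the convex hull of $\{x\in P_{LP}\mid\gamma^tx\le Tj\text{ or }\gamma^tx\ge T(j+1)\}$. Its points satisfy all cycle, change-cycle, and flip inequalities [14].

Only a small part of the system (1) will be needed.

**Definition 3.** A closed walk is *short* if its length is less than $T$. A vector $x\in\mathbb R^A$ is *flat* if the $x$-sum of every short closed walk lies in $T\mathbb Z$. We put $P_S:=\{x\in P_{LP}\mid x\text{ is flat}\}$.

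**Lemma 4.** *We have $P_C\subseteq P_S$. In polynomial time, one can compute at most $nm$ short closed walks whose circulations generate those of all short closed walks. The set $P_S$ is empty or is obtained from $P_{LP}$ by adding one equation for each of these walks.*

*Proof.* If $\gamma$ comes from a short closed walk, then $\gamma^tx$ ranges over an interval of length less than $T$ on $P_{LP}$. This interval contains at most one multiple of $T$. If it contains none, then $P_C=P_S=\emptyset$. Otherwise, the inequalities (1) for $\gamma$ and $-\gamma$ fix $\gamma^tx$ to this multiple.

Following Horton [8], fix a tree of shortest paths for each event $r$. For $a=(v,v')$, let $\gamma^{r,a}$ be the closed walk that goes from $r$ to $v$ in the tree, uses $a$, and returns from $v'$ in the tree. Keep the short ones. A short closed walk through $r$ is the signed sum of the $\gamma^{r,a}$ over its activities $a$. None of these is longer than the walk itself, so all of them were kept. $\square$

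In particular, we can optimize over $P_S$ in time polynomial in the encoding length of the instance.

## 4 Rounding Algorithm

A flat vector agrees with a timetable in the vicinity of each event. We divide the network into two kinds of regions, so that these local timetables have to be matched only in pairs.

Throughout this section, $k\ge1$ and $K\ge15k$ are integers, and
$$h:=T/K,\qquad R:=3k .$$
An activity is *narrow* if $s_a\le h$, and *wide* otherwise. Let $\mathcal N_h$ be the network of narrow activities, and let $\rho$ be the distance in $\mathcal N_h$ with respect to walk length.

Let $G$ be the undirected graph on $V$ in which distinct events are adjacent if their $\rho$-distance is at most $h$. We write $B(v,j)$ and $S(v,j)$ for the events at $G$-distance at most $j$ and exactly $j$ from $v$. If $\rho(v,v')\le2h$, then $v'\in B(v,3)$. To see this, split a shortest path into its longest initial part of length at most $h$, the next activity, and the rest.

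**Definition 5.** An event $v$ is *heavy* if $|B(v,R)|>k^2$. The *core* is the set of events at $G$-distance at most $2R+1$ from a heavy event. A vector $x$ is *periodic on* $U\subseteq V$ if there is a *potential* $p:U\to\mathbb R$ with $x_a\equiv p(v')-p(v)$ for all narrow activities $a=(v,v')$ with both ends in $U$.

### 4.1 Cells and Walls

Let $Z\subseteq V$. The connected components of $\mathcal N_h-Z$ are called *cells*. Two events of $Z$ are *linked* if their $\rho$-distance is at most $2h$, and the connected components of $Z$ under this relation are called *walls*.

The *collar* of a wall $W$ is $W^+:=\{v\mid\rho(v,W)\le h\}$. Collars are pairwise disjoint. Each collar induces a connected subnetwork of $\mathcal N_h$, because every event on a path of length at most $2h$ is within distance $h$ of one of its ends.

**Lemma 7** is the rounding step; it rests on the following choice of $Z$.

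**Lemma 6.** *In polynomial time, one can compute a set $Z$ such that every cell lies in a ball $B(v,R)$, and every wall has at most $k$ events or consists of heavy events.*

*Proof.* We maintain the invariant that each component of $G-Z$ lies in a ball of radius $R$, starting with $Z=V$. As long as there are $v\in V$ and $1\le j\le R$ with $|S(v,j)|<|Z\cap B(v,j)|$, replace $Z$ by
$$(Z\setminus B(v,j))\cup S(v,j).$$
A new component avoids $S(v,j)$. It therefore lies in $B(v,j-1)$, or it is disjoint from $B(v,j)$ and lies in an old component. Thus the invariant is preserved. Since $|Z|$ decreases, there are at most $n$ replacements. Every cell is contained in a component of $G-Z$, which proves the first claim.

Let $v$ belong to a wall with more than $k$ events. For each $i\le k$, at least $i+1$ events of this wall are within $i$ links of $v$, and hence in $B(v,3i)$. At termination, we therefore have
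$$|S(v,j)|\ge|Z\cap B(v,j)|\ge\lfloor j/3\rfloor+1>j/3\qquad(1\le j\le R).$$
Summing over $j$ gives $|B(v,R)|>k(3k+1)/2>k^2$, so $v$ is heavy. $\square$

### 4.2 Rounding of Flat Vectors

A *random representative* of $\alpha\in\mathbb R$ equals $[\alpha]_T$ with probability $1-[\alpha]_T/T$, and $[\alpha]_T-T$ otherwise. It is congruent to $\alpha$, has absolute value less than $T$, and has mean zero. For a wall $W$, let
$$\varphi_W(v):=\max\{0,\,1-\rho(v,W)/h\}.$$

---

**Algorithm 1:** Rounding of a Flat Vector

**Input:** a flat vector $x$ that is periodic on the core
**Output:** a periodic tension $\hat x$

1. Compute $Z$ by Lemma 6. Compute a potential $p_C$ for $x$ on each cell $C$, and a potential $p_W$ on each collar $W^+$.
2. Whenever $C\cap W^+\ne\emptyset$, let $\delta_{CW}$ be a random representative of $p_W-p_C$ on $C\cap W^+$. For all other pairs, put $\delta_{CW}:=0$.
3. For each cell $C$, put $\psi_C:=\sum_W\delta_{CW}\varphi_W$. Define $\pi:=p_C+\psi_C$ on each cell $C$, and $\pi:=p_W$ on each wall $W$.
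4. For a narrow activity $a=(v,v')$, put $\hat x_a:=x_a+\psi_C(v')-\psi_C(v)$ if $a$ has an end in a cell $C$, and $\hat x_a:=x_a$ otherwise.
5. For a wide activity $a=(v,v')$, obtain $\hat x_a$ by adding a random representative of $\pi_{v'}-\pi_v-x_a$ to $x_a$.

---

**Lemma 7.** *Let $x$ be flat and periodic on the core. Then Algorithm 1 is well defined and returns a periodic tension $\hat x$ with*
$$|\hat x_a-x_a|\le Ks_a\quad(a\in A),\qquad \mathbb E[\hat x]=x .$$
*For rational $x$, its choices can be made deterministically in polynomial time so that $w^t\hat x\le w^tx$.*

*Proof.* We first show that the potentials exist. The vector $x$ is periodic on every ball $B(v,2R)$. Indeed, take as potential the $x$-sum along a shortest path from $v$ in $\mathcal N_h$. A narrow activity in the ball forms with two such paths a closed walk of length at most $(4R+1)h=(12k+1)h<T$.

By Lemma 6, every cell lies in such a ball, and every collar lies in such a ball or in the core. Now let $v\in C\cap W^+$. Then $C\subseteq B(v,2R)$. If $|W|\le k$, then $W^+\subseteq B(v,R+2)\subseteq B(v,2R)$. Otherwise $W$ consists of heavy events, and $C\cup W^+$ lies in the core. In both cases, $x$ has a potential $p$ on $C\cup W^+$.

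Since $C$ and $W^+$ are connected, $p-p_C$ is constant modulo $T$ on $C$, and $p-p_W$ is constant modulo $T$ on $W^+$. Hence $p_W-p_C$ is constant modulo $T$ on $C\cap W^+$, and step 2 is well defined.

Next, we check that $\hat x_a\equiv\pi_{v'}-\pi_v$ for all $a=(v,v')$. This is immediate for wide activities and for narrow activities inside a cell or a wall. Every other narrow activity joins a cell $C$ to a wall $W$, and its end in $C$ lies in $W^+$. On the set $(C\cap W^+)\cup W$, we have
$$\pi\equiv p_W+\psi_C-\delta_{CW}.$$
On $C\cap W^+$ this is the definition of $\delta_{CW}$, and on $W$ it follows from $\psi_C=\delta_{CW}$. Taking the difference along $a$ gives the claim.

For the deviation, we show that $|\psi_C(v)-\psi_C(v')|\le K\rho(v,v')$. Each $\varphi_W$ is $(1/h)$-Lipschitz and vanishes outside $W^+$, so this is clear unless $v\in W^+$ and $v'\in\widetilde W^+$ for different walls. In that case $\rho(v,W)+\rho(v,v')+\rho(v',\widetilde W)>2h$, and therefore
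$$|\psi_C(v)-\psi_C(v')|\le T\big(\varphi_W(v)+\varphi_{\widetilde W}(v')\big)\le\frac Th\,\rho(v,v')=K\rho(v,v').$$
This settles the narrow activities. For a wide activity, $|\hat x_a-x_a|<T<Ks_a$.

On the narrow activities, $\hat x-x$ is a linear function of the $\delta_{CW}$, which have mean zero. On the wide activities, it has mean zero conditional on $\pi$. Thus $\mathbb E[\hat x]=x$. Finally, each random representative is zero or has one positive and one negative possible value. We can therefore choose every $\delta_{CW}$ so that it does not increase the cost of the narrow activities, and then treat each wide activity in the same way. $\square$

**Theorem 8.** *Let $\nu\le n$ be the largest number of events that can be reached from one event by walks of length at most $T/5$, and let $K:=15\lceil\sqrt\nu\,\rceil$. Then*
$$P_I(0)\subseteq P_C\subseteq P_S\subseteq P_I(K).$$
*In polynomial time, one can either prove that the instance is infeasible or find a $K$-feasible tension $\hat x$ with $w^t\hat x\le\min\{w^tx\mid x\in P_S\}$. For a feasible instance, $\hat x$ costs at most as much as an optimal $0$-feasible tension.*

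*Proof.* Take $k=\lceil\sqrt\nu\,\rceil$. Then $Rh=T/5$, so no event is heavy and the core is empty. By Lemma 7, every $x\in P_S$ is the mean of a finite distribution on $K$-feasible tensions. For the algorithm, optimize over $P_S$ by Lemma 4 and round an optimal solution. $\square$

## 5 Lattice Hardness

The lower bounds use one construction, which turns integer variables into winding numbers of cycles.

### 5.1 Triangle Systems

A *triangle system* $\Sigma$ has integer variables $\xi_0,\dots,\xi_N$, the condition $\xi_0=1$, and $E$ equations of the form
$$\xi_i+\xi_j=\xi_l .$$
The three indices need not be distinct. For integers $H\ge1$ and $T\ge4$, we define an instance $I(\Sigma,H,T)$ with period time $T$ as follows.

- For each variable $\xi_i$, there is a directed cycle $(i,0),(i,1),\dots,(i,T-1)$, called *cycle $i$*. The events $(i,0)$ are identified for all $i$.
- For each equation $\xi_i+\xi_j=\xi_l$, there is a torus with events $(\sigma,\tau)\in\mathbb Z_T^2$. It has horizontal, vertical, and diagonal activities from $(\sigma,\tau)$ to $(\sigma+1,\tau)$, $(\sigma,\tau+1)$, and $(\sigma+1,\tau+1)$. The events $(\tau,0)$, $(0,\tau)$, and $(\tau,\tau)$ are identified with the $\tau$-th events of the cycles $i$, $j$, and $l$, respectively. The activities along these three cycles are identified accordingly.
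- The activities of cycle $0$ have the window $[1,1]$. All others have the window $[-H,H]$.

The instance has at most $(N+1)T+ET^2$ events.

**Lemma 9.**

1. *If $\Sigma$ has a solution with $\|\xi\|_\infty\le H$, then $I(\Sigma,H,T)$ is feasible.*
2. *If $H(1+2K)<T/3$, then every $K$-feasible tension yields, in polynomial time, a solution of $\Sigma$ with $\|\xi\|_\infty<T/3$.*

*Proof.* For the first part, give the $\tau$-th event of cycle $i$ the time $\tau\xi_i$. In the torus of $\xi_i+\xi_j=\xi_l$, give $(\sigma,\tau)$ the time $\sigma\xi_i+\tau\xi_j$. These definitions are consistent modulo $T$. The horizontal, vertical, and diagonal activities have the tensions $\xi_i$, $\xi_j$, and $\xi_l$.

For the second part, let $x$ be $K$-feasible, so that $|x_a|<T/3$ for all $a$. Define $\xi_i$ as the $x$-sum of cycle $i$ divided by $T$. Then $\xi_i$ is an integer, $|\xi_i|<T/3$, and $\xi_0=1$.

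The $x$-sum of a triangle in a torus is a multiple of $T$ with absolute value less than $T$, so it is zero. Lift $x$ to the triangulated plane $\mathbb Z^2$. There, the $x$-sum of a walk depends only on its ends. Comparing the diagonal from $(0,0)$ to $(T,T)$ with the path through $(T,0)$ gives $T\xi_l=T\xi_i+T\xi_j$. $\square$

### 5.2 Tightness for the Split Closure

**Theorem 10.** *There are instances with arbitrarily many events $n$ whose split closure is non-empty, although $P_I(\sqrt n/20)=\emptyset$.*

*Proof.* Let $\Sigma$ consist of the equation $\xi_1+\xi_1=\xi_0$, and take $H=3$ and $T>90$. The instance is a single torus with identifications, so $n\le T^2$. The system has no solution, and $3(1+2T/20)<T/3$. By Lemma 9, $P_I(\sqrt n/20)=\emptyset$.

Let $x$ be $1/2$ on the horizontal and vertical activities, and $1$ on the diagonal ones. Call an activity *flexible* if it is not on cycle $0$, which is the main diagonal. We claim that every oriented cycle $\gamma$ with fewer than $T/2$ flexible activities satisfies $\gamma^tx\in T\mathbb Z$.

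Suppose first that all activities of $\gamma$ are flexible. The vector $2x$ is a periodic tension, with timetable $\sigma+\tau$. Hence $2\gamma^tx\in T\mathbb Z$. Since $|2\gamma^tx|<T$, we get $\gamma^tx=0$.

Otherwise, $\gamma$ meets the main diagonal. The distance of $\sigma-\tau$ from $T\mathbb Z$ is compatible with the identifications, and it changes by at most one along an activity. It is therefore less than $T/4$ on $\gamma$. On this strip, let $\Delta\in(-T/4,T/4)$ be congruent to $\sigma-\tau$, and put $p(\sigma,\tau):=\tau+\Delta/2$. Modulo $T$, this function agrees on $(\tau,0)$ and $(0,\tau)$, and its differences along activities are the entries of $x$. The claim follows.

Now let $\gamma\in\mathcal C$ satisfy $Tj<\gamma^tx<T(j+1)$. Write $\gamma$ as a sum of oriented cycles within its support. One of them has an $x$-sum outside $T\mathbb Z$, so the support contains at least $T/2$ flexible activities. Let $y_a:=2\operatorname{sign}(\gamma_a)$ on the flexible activities and $y_a:=0$ elsewhere. Then $x\pm y\in P_{LP}$ and $\gamma^ty\ge T$. Thus $x$ is the midpoint of two points on opposite sides of the split, and it belongs to the split closure. $\square$

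### 5.3 From Lattices to Timetables

An instance of the *closest vector problem* (CVP) consists of a rational basis of a lattice $L$ of rank $d$ and a rational target $t$. An *$f$-approximation* is a vector of $L$ whose Euclidean distance from $t$ is at most $f\cdot\operatorname{dist}(t,L)$.

We first remove the dependence on the size of the numbers, by a standard use of basis reduction.

**Lemma 11.** *Given $L$, $t$, and a rational $r>0$, one can in polynomial time either conclude that $\operatorname{dist}(t,L)>r$, or compute an integer matrix $M$ with at most $d$ rows and columns, an integer vector $g$, and a power of two $Q$, all with entries of $O(d)$ bits, such that the following holds.*

1. *If $\operatorname{dist}(t,L)\le r$, then $\|Mz-g\|_\infty\le2Q$ for an integer vector $z$ with entries of $O(d)$ bits.*
2. *From any integer vector $z$, one can compute in polynomial time a vector of $L$ within distance $(2\|Mz-g\|_2/Q+3)\,r$ of $t$.*

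*Proof.* Scale so that $r=1$. Compute an LLL-reduced basis $b_1,\dots,b_d$ [11], with Gram–Schmidt vectors $b_i^*$ of lengths $\beta_i$. Then $\beta_{i+1}^2\ge\beta_i^2/2$, and the Gram–Schmidt coefficients have absolute value at most $1/2$.

Babai's nearest plane algorithm [2] gives a $2^{d/2}$-approximation. After subtracting it from $t$, we may assume that $\|t\|_2\le2^d$, since otherwise $\operatorname{dist}(t,L)>1$.

Let $q$ be the largest index with $\beta_q\le2^{d+1}$, and let $p\le q$ be the largest index with $\beta_p\le2^{-d}$. An index is zero if it does not exist. A lattice vector within distance $1$ of $t$ has norm at most $2^{d+1}$, so it is a combination of $b_1,\dots,b_q$. We may hence assume that $t$ is within distance $1$ of their span. Moreover,
$$\beta_i\le2^{-d/2}\quad(i\le p),\qquad 2^{-d}<\beta_i\le2^{2d+1}\quad(p<i\le q).$$

Let $M_0$ and $g_0$ hold the coordinates of $b_{p+1},\dots,b_q$ and of $t$ with respect to the unit vectors $b_i^*/\beta_i$, $p<i\le q$. Put $f(z):=\|M_0z-g_0\|_2$.

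If $\operatorname{dist}(t,L)\le1$, then $f(z)\le1$ for some integer $z$. Conversely, given an integer $z$, choose the coefficients of $b_p,\dots,b_1$ by nearest plane rounding. This gives a lattice vector within distance $f(z)+1+\frac12\sqrt{p\,2^{-d}}\le f(z)+2$ of $t$.

The matrix $M_0$ is the product of $\operatorname{diag}(\beta_i)$ and a unit triangular matrix whose off-diagonal entries have absolute value at most $1/2$. Hence $M_0$ and $M_0^{-1}$ have norm $2^{O(d)}$, and $\|z\|_2\le2^{O(d)}(f(z)+1)$ for all $z$.

Take a sufficiently large power of two $Q=2^{O(d)}$. Let $M$ and $g$ be integral and differ from $QM_0$ and $Qg_0$ by at most one in each entry. Then
$$\big|\,\|Mz-g\|_2/Q-f(z)\,\big|\le d(\|z\|_2+1)/Q\le(f(z)+1)/2 .$$
Both claims follow. $\square$

**Lemma 12.** *Given $L$, $t$, and $r$, one can in polynomial time either conclude that $\operatorname{dist}(t,L)>r$, or compute a triangle system $\Sigma$ with $O(d^4)$ variables and equations and an integer $H=O(d^2)$ such that the following holds.*

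1. *If $\operatorname{dist}(t,L)\le r$, then $\Sigma$ has a solution with $\|\xi\|_\infty\le H$.*
2. *Every solution $\xi$ yields, in polynomial time, a vector of $L$ within distance $11\sqrt d\,\|\xi\|_\infty\,r$ of $t$.*

*Proof.* Apply Lemma 11, and let $J=O(d)$ bound the number of bits of $2Q$ and of all entries occurring in its data and its first part. We encode the equation $Mz-g\xi_0-e=0$ in binary. Introduce integer variables $z_{j\kappa}$ and $e_{i\kappa}$, with
$$z_j=\sum_{\kappa<J}2^\kappa z_{j\kappa},\qquad e_i=\sum_{\kappa:\,2^\kappa\le2Q}2^\kappa e_{i\kappa}.$$
Expand the entries of $M$ and $g$ with digits in $\{-1,0,1\}$. Row $i$ of the equation becomes $\sum_{\kappa=0}^{2J}2^\kappa F_{i\kappa}=0$, where $F_{i\kappa}$ is a signed sum of at most $dJ+2$ variables. This is equivalent to the existence of integer carries with
$$c_{i,0}=c_{i,2J+1}=0,\qquad F_{i\kappa}+c_{i\kappa}=c_{i,\kappa+1}+c_{i,\kappa+1}\quad(0\le\kappa\le2J).$$

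There are $O(d^2)$ such equations, with $O(d^2)$ terms each. Variables for their partial sums turn them into $O(d^4)$ triangle equations. Here a variable $\xi$ is set to zero by $\xi+\xi=\xi$.

If $\operatorname{dist}(t,L)\le r$, all $z_{j\kappa}$ and $e_{i\kappa}$ can be taken from $\{-1,0,1\}$. The carries and the partial sums are then $O(d^2)$ in absolute value.

Conversely, any solution gives an integer vector $z$ with $\|Mz-g\|_\infty\le4Q\|\xi\|_\infty$. Lemma 11 yields a lattice vector within distance $(8\sqrt d\,\|\xi\|_\infty+3)\,r$, and $\|\xi\|_\infty\ge1$. $\square$

**Theorem 13.** *Fix $0<\varepsilon<1/2$ and a function $K(n)=O(n^{1/2-\varepsilon})$. Given $L$, $t$, and $r$, one can in polynomial time either conclude that $\operatorname{dist}(t,L)>r$, or construct an instance with $T=O(d^{2/\varepsilon})$ and integer bounds in $[-T,T]$ such that the following holds.*

1. *If $\operatorname{dist}(t,L)\le r$, then the instance is feasible.*
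2. *Every $K(n)$-feasible tension yields, in polynomial time, a vector of $L$ within distance $O(d^{2/\varepsilon+1/2})\,r$ of $t$.*

*Proof.* Take $I(\Sigma,H,T)$ for the system of Lemma 12. It has $n=O(d^4T^2)$ events, and therefore
$$H(1+2K(n))=O(d^4T^{1-2\varepsilon}).$$
This is less than $T/3$ if $T$ is a sufficiently large constant multiple of $d^{2/\varepsilon}$. Now combine Lemmas 9 and 12. $\square$

## 6 Beyond the Square Root

If $k$ is smaller than $\sqrt n$, then Algorithm 1 requires periodicity on the core. We show that this amounts to only $O(n/k^2)$ integrality conditions, however large the cycle space is.

### 6.1 Cycles of the Core

**Lemma 14.** *Let $k\ge1$, $\lambda:=\lceil\log_2n\rceil$, and $K:=60k\lambda$, and define the core with these parameters. In polynomial time, one can compute a matrix $\Gamma$ with $b\le2n/k^2$ rows, all in $\mathcal C$, such that every flat $x$ with $\Gamma x\in T\mathbb Z^b$ is periodic on the core.*

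*Proof.* Choose a maximal set of heavy events whose balls of radius $R$ are pairwise disjoint, and call these events *centers*. There are at most $n/k^2$ of them. Every heavy event is within $G$-distance $2R$ of a center. Thus we can fix, for each event $v$ of the core, a walk $P_v$ from a center to $v$ of length at most $(4R+1)h$.

A narrow activity $a=(v,v')$ in the core defines a walk between centers, consisting of $P_v$, $a$, and the reverse of $P_{v'}$. Its length is at most $(8R+3)h\le27kh$. Regard these walks as the edges of a multigraph $F$ on the centers.

A closed walk of narrow activities in the core has the same circulation as the corresponding closed walk of $F$, since the paths $P_v$ cancel. It therefore suffices to ensure that all cycles of $F$ have $x$-sums in $T\mathbb Z$.

Scan the edges of $F$, and keep an edge unless it closes a cycle of at most $2\lambda$ edges with those kept before. Such a cycle has length at most $54k\lambda h<T$, so it is short.

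The graph $F_0$ of kept edges has girth greater than $2\lambda$. It has no subgraph of minimum degree three, because a ball of radius $\lambda$ in such a subgraph would have more than $2^\lambda\ge n$ vertices. Hence $F_0$ has at most $2n/k^2$ edges.

Let the rows of $\Gamma$ be the circulations of the fundamental cycles of a spanning forest of $F_0$. Together with the short cycles closed by the discarded edges, these cycles generate all cycles of $F$ over $\mathbb Z$. $\square$

For the rest of this section, we use the following notation. Given $x^0\in P_S$, let
$$Y:=\{y\in\mathbb R^A\mid |y_a|\le s_a\text{ for all }a,\ \text{every short closed walk has $y$-sum }0\},$$
$$D:=\Gamma Y/T,\qquad t:=\Gamma x^0/T .$$
The polytopes $Y$ and $D$ are symmetric about the origin, and $Y$ has a polynomial-size description by Lemma 4. The proof of that lemma also shows that
$$P_S\subseteq x^0+Y. \tag{2}$$

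Suppose that $z\in\mathbb Z^b\cap(t+\theta D)$ for some $\theta\ge0$. Linear programming gives $y\in\theta Y$ with $\Gamma(x^0+y)=Tz$. The vector $x^0+y$ is flat, and it is periodic on the core by Lemma 14. Lemma 7 then shows:

$$\text{every }z\in\mathbb Z^b\cap(t+\theta D)\text{ yields a }(\theta+60k\lambda)\text{-feasible tension in polynomial time.} \tag{3}$$

### 6.2 From Timetables to Lattices

**Theorem 15.** *The following statements are equivalent.*

1. *For some $\varepsilon>0$, a polynomial-time algorithm finds an $O(n^{1/2-\varepsilon})$-feasible tension for every feasible instance.*
2. *For some $\varepsilon>0$, an algorithm with running time polynomial in $n$, $m$, and $T$ does so for every feasible instance with integer bounds in $[-T,T]$.*
3. *For some constant $c$, a polynomial-time algorithm finds a $d^c$-approximation for every CVP instance of rank $d$.*

*More precisely, a $d^c$-approximation gives the factor $O(n^{1/2-1/(4c+6)}\log n)$ in statement 1.*

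*Proof.* Clearly, 1 implies 2.

Assume 2, where we may take $\varepsilon<1/2$. For a CVP instance with its target outside the lattice, Babai's algorithm yields $O(d)$ powers of two, one of which lies between the optimal distance and twice that distance. For each of these values $r$, run the timetabling algorithm on the instance of Theorem 13, stopping it when it exceeds its time bound. Return the best lattice vector found. This is an $O(d^{2/\varepsilon+1/2})$-approximation. As rank one is trivial, statement 3 follows.

Assume 3, and consider a feasible instance. Put
$$k:=\big\lceil n^{(c+1)/(2c+3)}\big\rceil .$$
Compute $x^0\in P_S$ and the matrix $\Gamma$ of Lemma 14. By (2), a $0$-feasible tension $x^*$ gives an integer point $z^*=\Gamma x^*/T\in t+D$. If $b=0$ or $D=\{0\}$, then (3) applies with $\theta=0$.

Otherwise, let $X$ be the linear span of $D$, and let $d\le b$ be its dimension. We compute a basis $y_1,\dots,y_d\in D$ of $X$ in which all points of $D$ have coordinates in $[-2,2]$. This is a barycentric spanner [1]. Start with a basis consisting of images of vertices of $Y$. Use linear programming to find a vertex whose image has a coordinate of absolute value greater than $2$, and exchange the corresponding basis vector for this image. Each exchange more than doubles the absolute value of the determinant. Since all vertices have polynomial encoding length, there are polynomially many exchanges.

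Let $\Phi:X\to\mathbb R^d$ be the coordinate map of this basis. For $y\in X$,
$$y\in D\ \Rightarrow\ \|\Phi y\|_2\le2\sqrt d,\qquad\text{and}\qquad y\in\sqrt d\,\|\Phi y\|_2\cdot D. \tag{4}$$
The second statement holds because $D$ contains the convex hull of $\pm y_1,\dots,\pm y_d$.

The subspace $X$ is rational, and $t+X$ contains an integer point. Using the Hermite normal form [19], we compute an integer point $z^0\in t+X$ and a basis of the rank-$d$ lattice $L=\mathbb Z^b\cap X$.

Apply the CVP algorithm to the lattice $\Phi L$ and the target $\Phi(t-z^0)$. By (4) and the existence of $z^*$, the optimal distance is at most $2\sqrt d$. We obtain $z\in z^0+L$ with $\|\Phi(z-t)\|_2\le2d^{c+1/2}$. By (4) again,
$$z\in t+2b^{c+1}D .$$
Since $b\le2n/k^2\le2n^{1/(2c+3)}$, we have $b^{c+1}=O(k)$. Now (3) gives an $O(k\log n)$-feasible tension, and $(c+1)/(2c+3)=1/2-1/(4c+6)$. $\square$

### 6.3 The Second Closure

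We use a transference theorem of Banaszczyk [3]. There is an absolute constant $c_0$ with the following property, where $\eta_b:=c_0\,b\,(1+\ln b)$. If $U\subseteq\mathbb R^b$ is a convex body symmetric about the origin and $t\notin\mathbb Z^b+U$, then some $q\in\mathbb Z^b\setminus\{0\}$ satisfies
$$\max_{y\in U}q^ty\le\eta_b\operatorname{dist}(q^tt,\mathbb Z). \tag{5}$$

**Theorem 16.** *There is a function $K_2(n)=O(n^{1/3}\log n)$ with the following property. If an instance has no $K_2(n)$-feasible tension, then $P_S=\emptyset$, or there is a single $\gamma\in\mathcal C$ with $\gamma^tx\notin T\mathbb Z$ for all $x\in P_S$. In particular, $P_C'\ne\emptyset$ implies $P_I(K_2(n))\ne\emptyset$.*

*Proof.* Suppose that $x^0\in P_S$, and that every $\gamma\in\mathcal C$ takes a value in $T\mathbb Z$ on $P_S$. Apply Lemma 14 with $k=\lceil n^{1/3}\rceil$, so that $b\le2n^{1/3}$. If $b=0$, then (3) applies with $\theta=0$.

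Otherwise, let $q\in\mathbb Z^b$. The circulation $\Gamma^tq$ takes a value in $T\mathbb Z$ on $P_S$. By (2) and the symmetry of $D$,
$$\operatorname{dist}(q^tt,\mathbb Z)\le\max_{y\in D}q^ty .$$
Let $D_\zeta$ be the closed $\zeta$-neighborhood of $D$, where $\zeta>0$. Then no $q\ne0$ satisfies (5) for $U=\eta_bD_\zeta$. Hence $t+\eta_bD_\zeta$ contains an integer point. Letting $\zeta\to0$, we find that $t+\eta_bD$ contains one as well. By (3), there is a tension that is feasible with the factor $\eta_b+60k\lambda=O(n^{1/3}\log n)$.

For the last statement, let $P_C'\ne\emptyset$. By the definition of the closure, every $\gamma\in\mathcal C$ takes a value in $T\mathbb Z$ on $P_C$, and $P_C\subseteq P_S$. $\square$

The second closure thus passes the threshold $\sqrt n$. It follows that no tractable relaxation can be expected to match it.

**Corollary 17.** *Suppose that an algorithm, on instances with integer bounds in $[-T,T]$ and in time polynomial in $n$, $m$, and $T$, accepts all feasible instances and rejects all instances with $P_C'=\emptyset$. Then $\operatorname{dist}(t,L)$ can be approximated within a factor $O(d^{15})$ in polynomial time for all lattices of rank $d$.*

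*Proof.* Apply Theorem 13 with $K=K_2$ and $\varepsilon=1/7$. If $\operatorname{dist}(t,L)\le r$, the instance is feasible and is accepted. If the instance is accepted, then $P_C'\ne\emptyset$. It then has a $K_2(n)$-feasible tension by Theorem 16, so $\operatorname{dist}(t,L)=O(d^{14.5})\,r$. It remains to try $O(d)$ values of $r$, as in the proof of Theorem 15. $\square$

*Remark 18.* For the decision problem, the lattice assumption cannot be replaced by a many-one NP-hardness proof unless NP = coNP. Indeed, the circulation $\gamma$ in Theorem 16 can be chosen with polynomial encoding length. To see this, let $\Delta_x$ be the least common denominator of the entries of a vertex $x$ of $P_S$. We need an integer solution $(\gamma,j)$ of the circulation equations and of
$$Tj+1/\Delta_x\le\gamma^tx\le T(j+1)-1/\Delta_x\qquad\text{for all vertices }x\text{ of }P_S .$$
Each constraint has polynomial encoding length, so there is a solution of polynomial encoding length [19, Section 17.1]. It can be verified by linear programming, and it proves that the instance is infeasible. Distinguishing feasible instances from those with $P_I(K)=\emptyset$ is therefore a promise problem in NP $\cap$ coNP for every $K\ge K_2(n)$.
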